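# Model averaging, worst-case risk, and nonnested submodels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hansen (2014) showed that Mallows averaging over nested regressions dominates least squares when the errors are homoskedastic and the regressors enter in groups of four. This paper determines how much of that guarantee survives without nesting. We retain homoskedasticity and the local asymptotic framework, and we average the full model, which has $K$ regressors, with $M$ arbitrary linear submodels. If $M$ and $K$ grow and $\log M=o(K)$, the largest possible excess risk over least squares is $(1+o(1))\sigma^2\min(M,K)$. Thus averaging can double the risk. The bound is attained with highly collinear regressors that enter in groups of any fixed size. With exponentially many general linear restrictions the worst-case risk ratio exceeds two, but it never exceeds $2.64$. If the submodels are unlimited in number and have dimension at most $d$, where $2\le d=o(K)$, its limit is exactly $(1+\sqrt{17})/2\approx2.56$.

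**Keywords.** Averaging, Mallows criterion, nonnested models, risk, degrees of freedom.

**JEL classification.** C13.

## 1. Introduction

An attraction of Mallows model averaging is that it can be made safe. Hansen (2014) proved that, under homoskedasticity, its asymptotic risk is below that of unrestricted least squares at every local parameter value, provided that the submodels are nested and successive ones differ by at least four regressors. He identified nesting as a limitation of the analysis and left the nonnested case open. The estimator itself requires no nesting. So how much can be lost by using it on an arbitrary list of submodels?

This paper gives sharp answers. Throughout, the errors are homoskedastic, the coefficients are local to zero, and the full model is among the candidates. Risk is computed as the sample size grows and is measured in units of the error variance. Least squares on $K$ regressors then has risk $K$. Limits in $K$ and in the number of submodels $M$ are taken afterwards.

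Our first finding is that each submodel can cost one unit of risk, until the risk has doubled. If $M,K\to\infty$ and $\log M=o(K)$, the largest excess risk over all designs, submodels and coefficients is $(1+o(1))\min(M,K)$. This value is unchanged if the regressors must enter in groups of four, or of any other fixed size. Our example has highly collinear regressors and large local coefficients. What does protect the estimator, to first order, is that each submodel omit at least $2M$ regressors. The excess risk is then $o(M)$, and the factor two in this rule cannot be lowered.

Our second finding concerns very long lists of submodels, which we allow to be general linear restrictions. For $M\ge K$, the worst-case risk ratio tends to two if and only if $\log M=o(K)$. Beyond that point it rises, but it is at most $2.64$ for all $K$ and $M$. If the submodels have dimension at most $d$, with $2\le d=o(K)$, and $\log M/K\to\infty$, its limit is exactly $(1+\sqrt{17})/2$. The elementary bound, from the triangle inequality, is four.

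The Mallows averaging estimator is due to Hansen (2007). Zhang, Ullah, and Zhao (2016) gave a finite-sample counterpart of the nested dominance theorem. For nonnested models the literature has mainly compared the estimator with the best fixed weights. Wan, Zhang, and Zou (2010) gave conditions for asymptotic optimality. Bellec (2018) and Peng (2025, 2026) obtained oracle inequalities and optimal rates, and Cui and Yang (2026) studied the construction of nonnested candidate lists. The order $M$ is familiar as the price of linearly aggregating $M$ fixed vectors (Tsybakov (2003)). To our knowledge, these results neither identify the worst-case constants relative to least squares nor show that the risk can double. Our lower bounds concern the Mallows weights only. The weights of George (1986) and Leung and Barron (2006) have different guarantees.

The quantity that we must control is the excess degrees of freedom of Tibshirani and Rosset (2019). Without nesting there is no convenient formula for the weights, and we use two arguments that need none. The first combines Maurey's sampling method (Pisier (1981)) with the fact that the residual from a convex least-squares problem has nonnegative divergence (compare Meyer and Woodroofe (2000)). The second applies the optimality of the weights to an exchangeable pair of samples, a device borrowed from Stein (1986).

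Sections 2–4 introduce the model, the estimator and its asymptotic risk. Section 5 bounds the risk in terms of the number of submodels, and Section 6 attains the bound with grouped regressors. Section 7 treats arbitrarily many submodels. Section 8 concludes. The proofs are in the Appendix.

## 2. Regression model

The observations satisfy
$$y_i=\mathbf x_i'\beta+e_i,\qquad E(\mathbf x_ie_i)=0,\qquad i=1,\dots,n,$$
where $\mathbf x_i$ is $K\times1$.

**Assumption 1.** *The pairs $(\mathbf x_i,e_i)$ are i.i.d. with finite fourth moments, $Q=E(\mathbf x_i\mathbf x_i')>0$, $E(e_i^2\mid\mathbf x_i)=\sigma^2>0$, and $n^{1/2}\beta\to\delta$.*

Model $0$ is the full model. For $j=1,\dots,M$, submodel $j$ restricts $\beta$ to a linear subspace $\mathcal S_j$ of dimension $K_j$. It imposes $q_j=K-K_j$ restrictions, and $q_0=0$. We call it a *subset model* if it simply omits $q_j$ regressors. No relation among the submodels is assumed, and repetitions are allowed.

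## 3. Estimation

Let $\widehat\beta_j$ be the least-squares estimator in model $j$, and let $s^2$ be the usual variance estimator from the full model. For $w=(w_0,\dots,w_M)$ in the unit simplex $\mathcal H$, put $\widehat\beta(w)=\sum_jw_j\widehat\beta_j$. The Mallows averaging estimator is $\widehat\beta_A=\widehat\beta(\widehat w)$, where $\widehat w$ minimizes
$$\sum_{i=1}^n\big(y_i-\mathbf x_i'\widehat\beta(w)\big)^2+2s^2\sum_{j=0}^Mw_jK_j\tag{1}$$
over $\mathcal H$. The weights need not be unique, but $\widehat\beta_A$ is.

## 4. Asymptotic risk

As in Hansen (2014), the asymptotic risk of an estimator $\widetilde\beta$ is
$$\lim_{\zeta\to\infty}\liminf_{n\to\infty}E\min\{n(\widetilde\beta-\beta)'Q(\widetilde\beta-\beta),\zeta\}.$$
For least squares it equals $\sigma^2K$.

Let $A_j$ be the orthogonal projection onto the orthogonal complement of $Q^{1/2}\mathcal S_j$. Thus $\operatorname{tr}A_j=q_j$ and $A_0=0$. With $|\cdot|$ the Euclidean norm, define
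$$A(w)=\sum_jw_jA_j,\qquad \mathcal C(w,x)=|A(w)x|^2-2\operatorname{tr}A(w).$$
From here on, $\widehat w(x)$ is a measurable minimizer of $\mathcal C(\cdot,x)$ over $\mathcal H$. We write $\widehat A=A(\widehat w(x))$ and $g(x)=\widehat Ax$.

**Lemma 1.** *Under Assumption 1, the asymptotic risk of $\widehat\beta_A$ is $\sigma^2R$, where*
$$R=E|Z-g(\theta+Z)|^2,\qquad Z\sim N(0,I_K),\qquad\theta=Q^{1/2}\delta/\sigma.$$

All of our results concern $R$. They are also exact finite-sample statements when the regressors are fixed, the errors are normal, and the known variance replaces $s^2$. We call $R-K$ the excess risk. The letter $C$ denotes an absolute constant that may change from line to line.

## 5. Risk and the number of submodels

Set $\nu=\min(M,K)$ and
$$H=\max_{0\le j\le M}\min(q_j,\,2M-q_j).$$
Then $0\le H\le\nu$.

**Theorem 1.** *Under Assumption 1, for any $M\ge2$ submodels,*
$$R\le K+H+C\nu\Big(\frac{\log M}{\nu}\Big)^{1/8}.$$

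There is no condition on the size of the local coefficients or on the conditioning of $Q$. Two cases deserve mention.

First, if $\log M=o(K)$, then $R\le(2+o(1))K$. This covers every list of distinct subset models with at most $d=o(K)$ regressors each.

Second, if every submodel imposes at least $2M$ restrictions, then $H=0$. The excess risk is at most $CM^{7/8}(\log M)^{1/8}$, whatever $K$ may be. This is a first-order nonnested analog of Hansen's rule of four. It does not assert exact dominance.

## 6. Regressor groups

We now show that the leading term in Theorem 1 is attained, and that grouping does not reduce it.

**Theorem 2.** *Let $k\ge1$, let $M>2k^2$ be a multiple of $k$, and let $K\ge M+k$. Divide the first $M$ regressors into groups of size $k$, and let the remaining regressors form one further group. There exist $Q>0$, $\delta$, and $M$ distinct subset models, each consisting of at most two groups of size $k$, for which*
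$$R\ge2M-CK^{3/4}.$$
*If $k=1$, the submodels are the $M$ regressions on one of the first $M$ regressors.*

The case $k=1$, $M=K-1$ shows the mechanism. The first $K-1$ regressors are nearly collinear and carry a strong signal. The fits of the simple regressions surround the fit of the multiple regression on all $K-1$ of them, so a weighted average can reproduce that fit. The criterion, however, charges this average for one coefficient. It therefore behaves as if omitting the last regressor saved $K-1$ degrees of freedom, and it discards that regressor even when its squared $t$-ratio is close to $K$. The estimator keeps the variance of the full model and adds an equal amount of squared bias.

**Corollary 1.** *Let $M,K\to\infty$ with $\log M=o(K)$. Under Assumption 1, the supremum of $R-K$ over $Q$, $\delta$, and lists of at most $M$ submodels is*
$$(1+o(1))\min(M,K).$$
*For each fixed $k$, the same holds if only subset models are allowed and the regressors that are not common to all models must enter in groups of at least $k$.*

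Theorem 2 also shows that the threshold $2M$ in Section 5 is sharp. For $0<\epsilon<1$, take $K=\lceil(2-\epsilon)M\rceil+2k$. Every submodel then omits at least $(2-\epsilon)M$ regressors, and the excess risk is at least $\epsilon M-o(M)$.

## 7. Arbitrarily many submodels

The approximation behind Theorem 1 fails when $M$ is exponential in $K$. The next inequality holds for every $M$. In it, $g$ and $\widehat A$ are evaluated at $\theta+Z$.

**Lemma 2.** *For every list of submodels and every $\theta$,*
$$\big(E\operatorname{tr}\widehat A-EZ'g\big)^2\le K\big(E\operatorname{tr}\widehat A^2-EZ'\widehat Ag\big).$$

The expression that is squared on the left is the excess degrees of freedom. It is the amount by which the estimator's true degrees of freedom exceed the expected number charged in (1).

**Theorem 3.** *Under Assumption 1, the following hold for all $K$ and $M$.*

(a) $R\le2.64K$.

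(b) *If $K_j\le d$ for $j=1,\dots,M$, where $1\le d\le K$, then*
$$R\le\frac{1+\sqrt{17}}2\,K+26d.$$

The constant in (b) is the best possible.

**Theorem 4.** *For each $\kappa>0$ there is a number $c(\kappa)>2$ with the following property. For all large $K$ and any $Q>0$, there exist $\delta$ and at most $e^{\kappa K}$ submodels, each of dimension one or two, for which $R\ge c(\kappa)K$. Moreover, $c(\kappa)\to(1+\sqrt{17})/2$ as $\kappa\to\infty$.*

The submodels in Theorem 4 are regressions on one or two linear combinations of the regressors. They are not subset models.

Let $\rho(K,M,d)$ be the supremum of $R/K$ over $Q$, $\delta$, and lists of at most $M$ linear submodels of dimension at most $d$. Theorems 1–4 combine to give the following.

**Corollary 2.** *Under Assumption 1, let $K\to\infty$ with $M\ge K$ and $2\le d\le K$.*

(a) $\rho(K,M,d)\to2$ *if and only if* $\log M/K\to0$.

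(b) *If $d/K\to0$ and $\log M/K\to\infty$, then* $\rho(K,M,d)\to(1+\sqrt{17})/2$.

## 8. Conclusion

For nested homoskedastic regressions, groups of four make Mallows averaging uniformly better than least squares. For nonnested regressions, no fixed group size changes the leading term of the worst case. That term is one unit of excess risk per submodel, up to a doubling of the risk, as long as the list is subexponential in $K$.

Two limiting worst-case ratios are left undetermined. For unlimited lists of linear submodels of any dimension, our bounds place the ratio between $2.56$ and $2.64$. For unlimited lists of subset models, they place it between $2$ and $2.64$. Our examples use strong signals and nearly parallel submodels, so sharper bounds may hold for well-conditioned designs.

## Appendix

We begin with a deterministic lemma. Given vectors $r_0=0,r_1,\dots,r_M$, write $r(w)=\sum_jw_jr_j$ and $q(w)=\sum_jw_jq_j$. Let $\widehat w$ minimize $\mathcal C(w)=|r(w)|^2-2q(w)$ over $\mathcal H$, and set $g=r(\widehat w)$. Section 4 is the case $r_j=A_jx$.

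**Lemma 3.**

(a) *For all $w\in\mathcal H$, $\mathcal C(w)-\mathcal C(\widehat w)\ge|r(w)-g|^2$. The vector $g$ is unique and is continuous in $(r_1,\dots,r_M)$.*

(b) *$|g|^2\le q(\widehat w)\le K$. If $\widehat w_0>0$, then $|g|^2=q(\widehat w)$.*

(c) *Let $u$ be a vector and let $\eta\ge0$. If $u'r_j\ge q_j-\eta$ for all $j\ge1$, and $\mathcal C(w)\le-|u|^2+\eta$ for some $w\in\mathcal H$, then $|g-u|^2\le3\eta$.*

**Proof.** On the segment from $\widehat w$ to $w$, the criterion is a quadratic with leading coefficient $|r(w)-g|^2$ and nonnegative initial slope. This gives the inequality in (a), and hence uniqueness. Limits of minimizers are minimizers, so uniqueness and compactness give continuity.

For (b), multiply $\widehat w_1,\dots,\widehat w_M$ by $t$ and give the remaining weight to model $0$. The criterion becomes $t^2|g|^2-2tq(\widehat w)$. This is feasible for $0\le t\le1$, and for $t$ slightly above one if $\widehat w_0>0$. The minimum is at $t=1$, which gives both claims.

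For (c),
$$-|u|^2+\eta\ge\mathcal C(\widehat w)=|g-u|^2-|u|^2+2\sum_j\widehat w_j(u'r_j-q_j)\ge|g-u|^2-|u|^2-2\eta.\qquad\square$$

**Proof of Lemma 1.** Let $\widehat Q=n^{-1}\sum_i\mathbf x_i\mathbf x_i'$ and $X_n=n^{1/2}\widehat Q^{1/2}\widehat\beta_0/s$. Let $A_{nj}$ be the projection onto the orthogonal complement of $\widehat Q^{1/2}\mathcal S_j$. Then
$$n^{1/2}\widehat Q^{1/2}\widehat\beta_j/s=X_n-A_{nj}X_n.$$
Up to a term free of $w$, criterion (1) is $s^2$ times the criterion of Lemma 3 with $r_j=A_{nj}X_n$.

Under Assumption 1, $X_n\to_d\theta+Z$, $A_{nj}\to_pA_j$ and $s\to_p\sigma$. Lemma 3(a) and the continuous mapping theorem give
$$n^{1/2}Q^{1/2}(\widehat\beta_A-\beta)/\sigma\to_dZ-g(\theta+Z).$$
Bounded convergence in $n$ and monotone convergence in $\zeta$ complete the proof. $\square$

The next proof uses three standard Gaussian facts. Here $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_m$ is the $L^m$ norm.

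First, if $B$ has operator norm at most one, then for $t>0$,
$$P\big(|Z'BZ-\operatorname{tr}B|>2\|B\|_F\sqrt t+2t\big)\le2e^{-t}.\tag{2}$$
This follows as in Laurent and Massart (2000, Lemma 1). After the symmetric part of $B$ is diagonalized, the log moment generating function of $Z'BZ-\operatorname{tr}B$ is at most $\lambda^2\|B\|_F^2/(1-2|\lambda|)$ for $|\lambda|<1/2$.

Second, for locally Lipschitz $F$ and $m\ge2$,
$$\|F(Z)-EF(Z)\|_m\le C\sqrt m\,\big\||\nabla F(Z)|\big\|_m\tag{3}$$
(Pisier (1986)).

Third, $EZ'f(Z)=E\operatorname{div}f(Z)$ for Lipschitz $f:\mathbb R^K\to\mathbb R^K$ (Stein (1981)).

**Proof of Theorem 1.** Put $L=\log M$. If $L>\nu$, then $\nu=K$, and the result follows from $R\le4K$, which holds by Lemma 3(b). So assume that $\epsilon=(L/\nu)^{1/4}\le1$. We must show that $D=|g|^2-2Z'g$ satisfies $ED\le H+C\nu\sqrt\epsilon$.

*Step 1: Reduction to $\nu$ dimensions.* Let $\Pi$ be the projection onto $U=\operatorname{span}\{A_1\theta,\dots,A_M\theta\}$, which has dimension at most $\nu$. Set
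$$b_j=\operatorname{tr}((I-\Pi)A_j)=\|(I-\Pi)A_j\|_F^2,\qquad b(w)=\sum_jw_jb_j,\qquad\widehat b=b(\widehat w).$$
By Lemma 3(b), $|g|^2\le\operatorname{tr}\widehat A\le\nu+\widehat b$.

Let $\tau$ be the least $t\ge0$ such that $|Z'BZ-\operatorname{tr}B|\le2\|B\|_F\sqrt t+2t$ for all of the matrices
$$\Pi,\qquad(I-\Pi)A_j,\qquad A_i\Pi A_j,\qquad A_i(I-\Pi)A_j\qquad(1\le i,j\le M).$$
By (2), $P(\tau>t)\le6M^2e^{-t}$. Hence $\|\tau\|_2\le CL$, and the event $\Omega=\{\tau\le3L\}$ has probability at least $1-6/M$. On $\Omega$, $|\Pi Z|^2$ and all $|\Pi A_jZ|^2$ are at most $11\nu$.

Since $(I-\Pi)g=(I-\Pi)\widehat AZ$, Jensen's inequality gives
$$Z'(I-\Pi)g\ge\widehat b-2(\widehat b\tau)^{1/2}-2\tau.$$
Therefore
$$D\le(\operatorname{tr}\widehat A-2\widehat b)+4(\widehat b\tau)^{1/2}+4\tau-2Z'\Pi g.\tag{4}$$
The first term equals $\sum_j\widehat w_j(2\operatorname{tr}(\Pi A_j)-q_j)$. It is at most $H$, because $\operatorname{tr}(\Pi A_j)\le\min(M,q_j)$.

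The first term is also at most $\nu-\widehat b$. Using $4(\widehat b\tau)^{1/2}\le\widehat b/4+16\tau$ and $2|Z'\Pi g|\le|g|^2/4+4|\Pi Z|^2$, we obtain
$$D\le2\nu+20\tau+4|\Pi Z|^2-\widehat b/2.$$
This has two consequences. By the Cauchy–Schwarz inequality, $E(D1_{\Omega^c})\le C\nu/\sqrt M\le C\nu\sqrt\epsilon$. Also, $D\le0$ on $\Omega\cap\{\widehat b>212\nu\}$.

Let $\Omega_1=\Omega\cap\{\widehat b\le212\nu\}$. On this event the two middle terms of (4) are at most $C\epsilon^2\nu$. It remains to prove that
$$E\big(-Z'\Pi g\,1_{\Omega_1}\big)\le C\nu\sqrt\epsilon.\tag{5}$$

*Step 2: A finite family of convex problems.* Let $J=\lceil\epsilon^{-2}\rceil$, and let $\mathcal V$ be the set of averages of $J$ vertices of $\mathcal H$. It has at most $(M+1)^J$ elements. For $v\in\mathcal V$, define the compact convex set
$$\mathcal W_v=\{w\in\mathcal H:\ \|\Pi(A(w)-A(v))\|_F^2\le\epsilon^2\nu,\ \ b(w)\le212\nu\}.$$
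These sets cover $\{w:b(w)\le212\nu\}$. Indeed, if $v$ is the average of $J$ vertices drawn independently with probabilities $w$, the expected squared Frobenius distance is at most $\nu/J$. Discard any $v$ for which $\mathcal W_v$ is empty.

The function $\psi(w)=\|(I-\Pi)A(w)\|_F^2-2\operatorname{tr}A(w)$ is convex. For $y\in U$, let $\widetilde w$ minimize
$$\widetilde{\mathcal C}(w)=|y+A(w)\theta|^2+\psi(w)$$
over $\mathcal W_v$, and set $\gamma_v(y)=y+A(\widetilde w)\theta$.

As a function of $y$, the minimum value is the Moreau envelope of the closed convex function
$$x\mapsto\min\{\psi(w):w\in\mathcal W_v,\ -A(w)\theta=x\},$$
and $\gamma_v$ is half of its gradient. Hence $\gamma_v$ is 1-Lipschitz, and its Jacobian is almost everywhere symmetric and positive semidefinite (Moreau (1965)). Put
$$F_v(Z)=Z'\gamma_v(\Pi A(v)Z).$$
The product of two positive semidefinite matrices has nonnegative trace, so Stein's identity gives
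$$EF_v\ge0.\tag{6}$$
(If $A(v)$ is singular, apply the identity with $A(v)+tI$ and let $t\downarrow0$.)

*Step 3: Comparison with the Mallows problem.* Work on $\Omega_1$. Choose $v$ with $\widehat w\in\mathcal W_v$, and take $y=\Pi A(v)Z$. We have
$$\mathcal C(w,\theta+Z)=|A(w)\theta+\Pi A(w)Z|^2+|(I-\Pi)A(w)Z|^2-2\operatorname{tr}A(w).$$
Expand the quadratic forms in the weights. Since $\|A_i\Pi A_j\|_F^2\le\nu$, $\|A_i(I-\Pi)A_j\|_F^2\le b_i$ and $(\nu L)^{1/2}=\epsilon^2\nu$, every $w\in\mathcal W_v$ satisfies
$$|\Pi A(w)Z-y|^2\le C\epsilon^2\nu,\qquad\big||(I-\Pi)A(w)Z|^2-\|(I-\Pi)A(w)\|_F^2\big|\le C\epsilon^2\nu.$$
Consequently,
$$|\mathcal C(w,\theta+Z)-\widetilde{\mathcal C}(w)|\le C\epsilon\sqrt\nu\,|y+A(w)\theta|+C\epsilon^2\nu.\tag{7}$$

Let $\widehat y=y+\widehat A\theta$ and $\gamma=\gamma_v(y)$. Then $|\widehat y-\Pi g|\le C\epsilon\sqrt\nu$, so $|\widehat y|\le C\sqrt\nu$. The argument of Lemma 3(a) applies to $\widetilde{\mathcal C}$ because $\psi$ is convex. Combined with the optimality of $\widehat w$ for $\mathcal C$ and with (7), it gives
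$$|\widehat y-\gamma|^2\le\widetilde{\mathcal C}(\widehat w)-\widetilde{\mathcal C}(\widetilde w)\le C\epsilon\sqrt\nu\,\big(2|\widehat y|+|\widehat y-\gamma|\big)+C\epsilon^2\nu.$$
Thus $|\Pi g-\gamma|\le C(\epsilon\nu)^{1/2}$. It also follows that $|\gamma_v(0)|\le|\gamma|+|y|\le C_1\sqrt\nu$ for an absolute constant $C_1$.

Let $\mathcal V_1$ be the nonrandom set of those $v$ with $|\gamma_v(0)|\le C_1\sqrt\nu$. By (6), on $\Omega_1$,
$$-Z'\Pi g\le\max_{v\in\mathcal V_1}|F_v-EF_v|+C\nu\sqrt\epsilon.\tag{8}$$

*Step 4: The maximum.* For $v\in\mathcal V_1$,
$$|\nabla F_v|\le C_1\sqrt\nu+|\Pi A(v)Z|+|\Pi Z|.$$
The right side has $L^m$ norm at most $C(\sqrt\nu+\sqrt m)$. Take $m=2+J\log(M+1)$, so that $m\le C\epsilon^2\nu$. By (3),
$$E\max_{v\in\mathcal V_1}|F_v-EF_v|\le(M+1)^{J/m}\,C\sqrt m(\sqrt\nu+\sqrt m)\le C\epsilon\nu.$$
Together with (8), this proves (5). $\square$

Both lower bounds are easier to describe with affine subspaces.

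**Lemma 4.** *Let $\mathcal F_1,\dots,\mathcal F_M$ be affine subspaces of $\mathbb R^{K-1}$, and let $Z\sim N(0,I_{K-1})$. Let $g$ be as in Lemma 3, where $r_j$ is $Z$ minus its projection onto $\mathcal F_j$ and $q_j=K-1-\dim\mathcal F_j$. For $\ell>0$, consider the problem of Section 4 with*
$$\theta=(\ell,0),\qquad Q^{1/2}\mathcal S_j=\operatorname{span}\{(\ell,y):y\in\mathcal F_j\}.$$
*Then $R\to1+E|Z-g|^2$ as $\ell\to\infty$.*

**Proof.** Let $c_j$ be the point of $\mathcal F_j$ nearest the origin, and let $T_j$ be the projection onto $\mathcal F_j-c_j$. The span above is the orthogonal sum of the line through $(\ell,c_j)$ and $\{0\}\times(\mathcal F_j-c_j)$. Hence $A_j\to\operatorname{diag}(0,I-T_j)$ and
$$A_j\theta=(\ell,0)-\frac{\ell^2}{\ell^2+|c_j|^2}(\ell,c_j)\to(0,-c_j).$$
For each noise vector $(Z_0,Z)$, therefore, $A_j(\theta+(Z_0,Z))\to(0,r_j)$. Now apply Lemma 3(a) and (b) and dominated convergence. $\square$

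**Proof of Theorem 2.** *Step 1: The submodels.* Let $\mathbf 1$ denote a vector of ones. We construct an $M\times M$ matrix $\Gamma>0$ with $\Gamma\mathbf 1=\mathbf 1$, and sets $S_1,\dots,S_M\subset\{1,\dots,M\}$, with the following property. Let $\Gamma_S$ be the principal submatrix indexed by $S$, and let $\pi_j$ be $\Gamma_{S_j}^{-1}\mathbf 1$, padded with zeros and scaled to sum to one. Then
$$\pi_1,\dots,\pi_M\text{ are linearly independent, and their average is }\mathbf 1/M.\tag{9}$$

For $k=1$, take $\Gamma=I$ and $S_j=\{j\}$.

For $k\ge2$, index the $M/k>2k$ groups cyclically. For $l=1,\dots,k$, let $f_l\in\mathbb R^k$ be the $l$th unit vector minus $\mathbf 1/k$. For a small $t>0$, give $\Gamma$ identity blocks on the diagonal, the blocks
$$\Gamma_{i,i+l}=tf_l\mathbf 1',\qquad\Gamma_{i+l,i}=t\mathbf 1f_l'\qquad(l=1,\dots,k),$$
and zeros elsewhere. Then $\Gamma>0$. Also $\Gamma\mathbf 1=\mathbf 1$, because $\sum_lf_l=0$ and $f_l'\mathbf 1=0$.

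The sets $S_j$ are the $M$ unions of a group $i$ with a group $i+l$. For such a set, multiplication verifies that
$$\Gamma_S^{-1}\mathbf 1=(\mathbf 1-tckf_l,\ c\mathbf 1),\qquad c=\frac1{1-t^2(k-1)}.$$
Each of these vectors has entries summing to $k(1+c)$, and the $M$ padded vectors add up to $k(1+c)\mathbf 1$. This gives the average in (9).

Suppose that a combination of the vectors with coefficients $\alpha_{il}$ vanishes. The component orthogonal to $\mathbf 1$ in group $i$ gives $\sum_l\alpha_{il}f_l=0$, so $\alpha_{il}=\alpha_i$ does not depend on $l$. The remaining equations are $k\alpha_i+c\sum_l\alpha_{i-l}=0$. This circulant system has eigenvalues $k+c\sum_{l=1}^k\omega^l$, where $\omega$ runs over roots of unity. At $c=1$ their real parts are positive, since $\omega$ and $\omega^2$ cannot both equal $-1$. So the system is nonsingular for small $t$, which proves (9).

*Step 2: The design.* Choose $h_1,\dots,h_M\in\mathbb R^M$ with Gram matrix $\Gamma$. The point of their affine hull nearest the origin is $o=M^{-1}\sum_ih_i$, and this hull is $o+o^\perp$. The nearest point of the affine hull of $\{h_i:i\in S_j\}$ is $o_j=\sum_i\pi_{ji}h_i$. By (9), the points $o_j-o$ are the vertices of a simplex in $o^\perp$ with the origin in its interior.

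Identify $\mathbb R^{K-1}$ with $o^\perp\times\mathbb R^{K-M}$. Fix $\mu\in\mathbb R^{K-M}$ with $|\mu|^2=M$. For large $\Lambda$, put $\xi_i=(\Lambda(h_i-o),-\mu)$, and let $\mathcal F_j$ be the affine hull of $\{\xi_i:i\in S_j\}$.

The $M$ vectors $(\ell,\xi_i)$ and the $K-M$ unit vectors of the last factor form a basis of $\mathbb R^K$. Let $Q$ be its Gram matrix. Up to a rotation, which does not affect risk, the submodels of Lemma 4 are then the subset models $S_j$. Each omits the same number $q\ge K-2k$ of regressors.

*Step 3: The risk.* Write $Z=(Z_1,Z_2)$, and let $T_j$ be the projection onto the direction space of $\mathcal F_j$, which lies in $o^\perp$ and has dimension less than $2k$. Then
$$r_j=\big(Z_1-T_jZ_1-\Lambda(o_j-o),\ Z_2+\mu\big).$$
Take $u=(0,Z_2+\mu)$, so that $u'r_j=|u|^2$ for all $j\ge1$.

With probability tending to one as $\Lambda\to\infty$, there is a $w\in\mathcal H$ with $w_0=0$ and $\Lambda\sum_jw_j(o_j-o)=Z_1$. For this $w$,
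$$\mathcal C(w)\le|u|^2+\max_j|T_jZ_1|^2-2q.$$
Lemma 3(c) therefore applies with
$$\eta=2\big||u|^2-q\big|+\max_j|T_jZ_1|^2.$$
The variable $|u|^2$ has mean $K$ and variance at most $4K$. By (2), $E\max_j|T_jZ_1|^2\le C(k+\log M)$. Since $k<\sqrt K$, we have $E\eta\le C\sqrt K$. As $|g|^2\le K$ always, $E|g-u|^2\le C\sqrt K$ for large $\Lambda$.

Finally, $E|Z-u|^2=E|Z_1|^2+|\mu|^2=2M-1$. The triangle inequality in $L^2$ gives $E|Z-g|^2\ge2M-CK^{3/4}$, and Lemma 4 completes the proof. $\square$

**Proof of Corollary 1.** The assumptions imply $\log M/\nu\to0$, so Theorem 1 gives the upper bound. For the lower bound, let $M'$ be the largest multiple of $k$ not exceeding $\min(M,K-k)$. Theorem 2, applied with $M'$ submodels and $M'+k$ regressors, gives excess risk at least $(1-o(1))\nu$. Make the remaining regressors orthogonal to these and include them in every model. This leaves the excess risk unchanged. $\square$

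**Proof of Lemma 2.** Let $V(x)=\min_w\mathcal C(w,x)$, which lies in $[-2K,0]$. Let $\xi$ be an independent copy of $Z$. For $0<\epsilon<1$, set
$$X=\theta+Z,\qquad\Delta=-\epsilon Z+(2\epsilon-\epsilon^2)^{1/2}\xi,\qquad Y=X+\Delta.$$
The pair $(X,Y)$ is exchangeable, and $E|\Delta|^2=2\epsilon K$. Evaluate $\widehat w$, $\widehat A$ and $g$ at $X$, and put
$$W=\widehat AY-g(Y)=g-g(Y)+\widehat A\Delta.$$

Lemma 3(a), applied at $Y$ to the weights selected at $X$, gives $|W|^2\le\mathcal C(\widehat w,Y)-V(Y)$. Since $EV(Y)=EV(X)=E\mathcal C(\widehat w,X)$,
$$E|W|^2\le E\big(|g+\widehat A\Delta|^2-|g|^2\big)=2\epsilon\big(E\operatorname{tr}\widehat A^2-EZ'\widehat Ag\big)+O(\epsilon^2).$$

Next, $E\Delta'g=-\epsilon EZ'g$. By exchangeability, $E\Delta'g(Y)=\epsilon EZ'g$. Hence
$$E\Delta'W=2\epsilon\big(E\operatorname{tr}\widehat A-EZ'g\big)+O(\epsilon^2).$$
Substitute these expressions in $(E\Delta'W)^2\le E|\Delta|^2E|W|^2$, divide by $4\epsilon^2$, and let $\epsilon\downarrow0$. $\square$

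**Proof of Theorem 3.** Define
$$a=E\operatorname{tr}\widehat A/K,\qquad a_2=E\operatorname{tr}\widehat A^2/K,\qquad b=-EZ'g/K.$$
Lemma 3(b) gives $E|g|^2\le aK$, so $R/K\le1+a+2b$.

The matrix $\widehat A-I/2$ has operator norm at most $1/2$. Therefore
$$-Z'\widehat Ag\le\tfrac12\big(-Z'g+|Z||g|\big),$$
and Lemma 2 yields $(a+b)^2\le a_2+(b+\sqrt a)/2$. Solving this quadratic inequality for $b$ gives
$$\frac RK\le\frac32-a+\Big(\frac14+4a_2-2a+2\sqrt a\Big)^{1/2}.\tag{10}$$

(a) Since $a_2\le a$, it suffices to show that $1/4+2a+2\sqrt a\le(a+1.14)^2$. With $y=\sqrt a$, this reads
$$y^4+0.28y^2\ge2y-1.0496.$$
The left side is convex. Its tangent at $y=0.736$ has slope greater than $2$ and intercept greater than $-1.04$, which proves the inequality for $y\ge0$.

(b) Let $T=1-\widehat w_0$. Then $0\le\widehat A\le TI$ and $TK-d\le\operatorname{tr}\widehat A\le TK$. Hence $a_2\le ET^2$ and $ET\le a+d/K$.

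We show that $T$ is nearly constant. By Lemma 3(b), $-V=\operatorname{tr}\widehat A$ if $T<1$, and $-V\ge\operatorname{tr}\widehat A$ if $T=1$. In both cases,
$$|T-\min(1,-V/K)|\le d/K.$$
Using at $y$ the weights selected at $x$ gives $V(y)\le V(x)+2\sqrt K|y-x|+|y-x|^2$. By subdividing the segment from $x$ to $y$, we see that $V$ is $2\sqrt K$-Lipschitz. The Gaussian Poincaré inequality, $\operatorname{var}F\le E|\nabla F|^2$, now shows that the standard deviation of $T$ is at most $2/\sqrt K+d/K$. Thus
$$a_2\le(a+d/K)^2+(2/\sqrt K+d/K)^2\le a^2+13d/K.$$

Let $c=\sqrt{17}/2-1>1$. We claim that
$$(2a-1/2)^2+2\sqrt a\le(a+c)^2\qquad(0\le a\le1).$$
For $a\le1/16$ the left side is at most $3/4$. For larger $a$, use $2\sqrt a\le1+a$ and note that the convex function $4a^2-a+5/4-(a+c)^2$ is negative at $1/16$ and zero at $1$.

The square root in (10) is therefore at most
$$\big((a+c)^2+52d/K\big)^{1/2}\le a+c+26d/K,$$
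which proves (b). $\square$

**Proof of Theorem 4.** The subspaces $Q^{1/2}\mathcal S_j$ and the vector $\theta$ are arbitrary for any $Q>0$, so it suffices to construct affine subspaces for Lemma 4. We describe them, and all residuals, in units of $\sqrt K$.

*Step 1: The submodels.* Fix $\lambda\in(0,1]$ and $t\in(0,1)$. Let $b\in(0,1/3)$ be the positive root of
$$2b^2+3\lambda b=\lambda.\tag{11}$$
Put
$$a=\sqrt{1-b^2},\qquad a_1=\frac{b(1-b)}a,\qquad c_1=\sqrt{\frac{1+b}2},\qquad c_2=\sqrt{\frac{1-b}2}.$$
These numbers satisfy
$$c_1a_1=c_2b,\qquad c_2(c_1a-c_2b)=\frac{1-b}2,\qquad a(a-a_1)=1-b.\tag{12}$$

Decompose $\mathbb R^{K-1}$ orthogonally as $\operatorname{span}(e,f)\oplus E_1\oplus E_2$, where $e$ and $f$ are orthonormal and $\dim E_1=\lfloor\lambda^2(K-3)\rfloor$. Take a $t$-net of the unit sphere of $E_1$ with at most $(3/t)^{\lambda^2K}$ points. For each $\zeta$ in the net, define
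$$v_\zeta=c_1e+c_2\zeta,\qquad h_\zeta=a_1e-b\zeta+\frac{1-b}tf.$$
By (12), $v_\zeta$ is a unit vector orthogonal to $h_\zeta$. The first family of affine subspaces consists of the lines
$$\lambda\zeta-h_\zeta+\mathbb Rv_\zeta.$$

The second family consists of the single points $\xi-h$. Here $\xi$ runs over the vertices of a simplex in $E_2$ that contains the ball of radius $2/t$ about the origin (take $\xi=0$ if $E_2=\{0\}$), and
$$h=\frac{1+\lambda b}a\,e+\frac{1-t}t\Big((a-a_1)e-\frac{1-b}tf\Big).$$
In total, $M\le(3/t)^{\lambda^2K}+K$. The corresponding submodels have dimension one or two, so $K-2\le q_j\le K$.

*Step 2: The first condition of Lemma 3(c).* As $K\to\infty$,
$$Z/\sqrt K=\lambda z+y+o_p(1),$$
where $z$ is a unit vector in $E_1$, $y\in E_2$, $|y|^2\to_p1-\lambda^2$, and the error is measured in norm. Residual maps are 1-Lipschitz, so replacing $Z/\sqrt K$ by $\lambda z+y$ changes all residuals by a uniform $o_p(1)$.

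Take $u=ae+tf-bz$, so that $|u|^2=1+t^2$. The residual of $\lambda z+y$ from the line indexed by $\zeta$ is
$$h_\zeta+y+\lambda(I-v_\zeta v_\zeta')(z-\zeta).$$
Let $\chi=z'\zeta$. By (11) and (12), the inner product of this residual with $u$ is
$$1+(1-\chi)\big[-b^2-\lambda b+\lambda c_2(c_1a-c_2b\chi)\big]=1+\lambda c_2^2b(1-\chi)^2\ge1.$$
The residual from the point $\xi-h$ is $\lambda z+y+h-\xi$. By (12), its inner product with $u$ is exactly $1$.

*Step 3: The second condition.* Give weight $1-t$ to a line with $|\zeta-z|\le t$. Spread the remaining weight $t$ over the points so that the weighted sum of their vectors $\xi$ equals $y$. This is possible when $|y|\le2$, an event whose probability tends to one.

The $f$ and $E_2$ components of the averaged residual cancel. What remains is
$$(1-t)(ae-b\zeta)+O(t)=u+O(t),$$
with absolute implied constants. The criterion at these weights, divided by $K$, is therefore at most $-|u|^2+Ct+o_p(1)$.

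*Step 4: The risk.* Lemma 3(c), applied to $\sqrt K\,u$, gives $|g/\sqrt K-u|^2\le Ct+o_p(1)$. Also,
$$|\lambda z+y-u|^2\to_p(\lambda+b)^2+1-\lambda^2+a^2+t^2=2+2\lambda b+t^2.$$
By Fatou's lemma and Lemma 4, with $\ell$ chosen large for each $K$,
$$\liminf_{K\to\infty}R/K\ge2+2\lambda b-C\sqrt t.\tag{13}$$

Given $\kappa>0$, take $t=\lambda^4$ with $\lambda$ small. Then $\lambda^2\log(3/t)<\kappa$, so $M\le e^{\kappa K}$ for large $K$. Since $b\sim(\lambda/2)^{1/2}$ as $\lambda\to0$, the right side of (13) exceeds two.

For large $\kappa$, take instead $\lambda=1$ and $t=3e^{-\kappa/2}$. Then $b=(\sqrt{17}-3)/4$, and the right side of (13) tends to $(1+\sqrt{17})/2$ as $\kappa\to\infty$. In each case, choose $c(\kappa)>2$ below the right side of (13) and within $1/\kappa$ of it. $\square$
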